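# Noise Creates an Eigengap: The Noisy Power Method and Products of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for the noisy power method ask for an eigengap that dominates the noise. We show that random noise creates a gap of its own. Take any sequence of real $d\times d$ matrices of bounded norm and perturb all entries independently. The $k$-th and $(k+1)$-st singular values of the product then separate exponentially fast, and the power method forgets its starting point in polynomially many steps. For Gaussian noise we determine the worst-case rate up to an absolute constant. Our main theorem needs no density. It covers random signs, provided that $k$ and the signal-to-noise ratio are not too large relative to $d$. When signal and noise have comparable norms, it gives the rate $\tilde\Omega(1/(dk^2))$, and $O(1/d)$ is the best possible. Earlier bounds of this kind required a density and left the dependence on the dimension unspecified. The method has two applications:

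**Streaming PCA.** On Gaussian data, the streaming power method forgets its start at a rate that does not depend on the covariance matrix. We also find its limiting distribution in closed form, and a sharp threshold for the block size.

**Privacy.** With Gaussian noise, the output forgets all old data in total variation, at a dimension-free rate, for every sequence of input matrices.

## 1 Introduction

The power method converges because high powers of a matrix have well separated singular values. If the matrix has no eigengap, the output may depend on the starting point forever. Hardt and Price [HP14] analyzed the method with an error added to each matrix product. They proved convergence when the errors are small compared with the eigengap, and asked what can be said without one. Their conjectures, and the work that followed, relax the goal so that a gap is not needed. We ask whether the noise can supply the gap.

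Adversarial noise cannot, since it may be zero. But the noise in streaming PCA is random, and it acts linearly on the iterate. Gaussian privacy noise of a fixed scale has the same form, because $WX$ is a standard Gaussian matrix whenever $W$ is one and $X$ has orthonormal columns. Figure 1 shows the resulting algorithm. The input matrix need not be symmetric and may change at every step.

> **Input:** Matrices $A_1,\dots,A_L\in\mathbb R^{d\times d}$, and $X_0\in\mathbb R^{d\times k}$ with orthonormal columns
>
> For $\ell=1$ to $L$:
> 1. Put $M_\ell=A_\ell+W_\ell$, where $W_\ell$ is a fresh random matrix.
> 2. Let $M_\ell X_{\ell-1}=X_\ell R_\ell$ be a QR-factorization.
>
> **Output:** The range of $X_L$

*Figure 1: The noisy power method (NPM) with linear noise. The $A_\ell$ are fixed in advance.*

The output is the range of $\Pi_LX_0$, where $\Pi_L=M_L\cdots M_1$. Write $s_1\ge s_2\ge\cdots$ for singular values. Our main result bounds the ratio $s_{k+1}(\Pi_L)/s_k(\Pi_L)$.

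**Theorem 1.1.** *For every $K\ge1$ there are $c,C>0$ with the following property. Suppose that all entries of all the $W_\ell$ are independent and centered, with variance at least $\sigma^2>0$ and subgaussian norm at most $K\sigma$. Suppose that $\|A_\ell\|\le\rho\sigma\sqrt d$ for all $\ell$, where $\rho\ge1$. Let $0<\delta<1/2$, put $\Lambda=\log(dL/\delta)$, and let*
$$1\le k\le \frac{cd}{\rho^2\Lambda},\qquad \gamma=\frac{c}{\rho^4\,d\,k^2\Lambda^2}.$$
*Then each of the following holds with probability at least $1-\delta$.*

1. *$s_{k+1}(\Pi_L)\le (d/\delta)^Ce^{-\gamma L}\,s_k(\Pi_L)$.*
2. *Two runs of NPM with the same noise, from any two fixed starting points, satisfy $\|X_LX_L^\top-X_L'X_L'^\top\|\le(dL/\delta)^Ce^{-\gamma L}$.*

Nothing is assumed about the $A_\ell$ beyond the norm bound. The noise may be discrete, and its operator norm may be as small as $\tilde O(\sqrt{k/d})$ times that of the signal. The subspace on which the runs agree depends on the noise. This cannot be avoided, since the input may have no distinguished subspace.

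Discrete matrices can be singular, so the theorem has a finite horizon, which may be exponentially long. A weak invertibility assumption removes this restriction.

**Corollary 1.2.** *Consider an infinite sequence of matrices as above, with $\|M_\ell\|\|M_\ell^{-1}\|\le\exp(d^K)$ almost surely. If $\rho^2k\log d\le cd$, then almost surely*
$$\liminf_{L\to\infty}\frac1L\log\frac{s_k(\Pi_L)}{s_{k+1}(\Pi_L)}\ \ge\ \frac{c}{\rho^4\,d\,k^2\log^2d}.$$

For identically distributed matrices, the left side is the gap between consecutive Lyapunov exponents. For example, let $M_\ell$ be $\frac12I$ plus a matrix of random signs. The invertibility assumption holds because $\det(2M_\ell)$ is an odd integer. So the two top exponents differ by $\Omega(1/(d\log^2d))$.

For Gaussian noise we need no restriction on $k$ or on the noise level.

**Corollary 1.3.** *Let the $W_\ell$ have independent $N(0,\sigma^2)$ entries, let $\|A_\ell\|\le a$, and let $1\le k<d$. There are absolute constants $c,C>0$ such that, with probability at least $1-\delta$,*
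$$s_{k+1}(\Pi_L)\le (d/\delta)^C\exp\Big(-\frac{c\,\sigma^2L}{a^2+d\sigma^2}\Big)\,s_k(\Pi_L).$$

Both terms in the denominator are needed. For $A_\ell=0$, Newman's formula [New86] gives a gap of order $1/(d-k)$. For small perturbations of $aI$, the order is $\sigma^2/a^2$ (see [BDQ25]). In particular, for bounded $\rho$ the rate in Theorem 1.1 is optimal up to the factor $k^2\Lambda^2$.

Corollary 1.3 is an instance of a general principle, Theorem 2.6. If a shear of size $\varepsilon$ cannot be reliably detected from one sample of $M_\ell$, then the gap grows at rate $\Omega(\varepsilon^2)$, with an absolute constant. A discrete matrix reveals every shear. To prove Theorem 1.1, we show that the iterates soon lose all arithmetic structure. On such iterates, discrete noise behaves like smooth noise down to a scale too small to affect the singular values.

### 1.1 Application to streaming PCA

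The streaming power method (SPM) of Mitliagkas, Caramanis and Jain [MCJ13] is NPM with $M_\ell=\sum_{i=1}^Tz_iz_i^\top$, summed over a fresh block of $T$ samples. The analyses in [MCJ13, HP14] need blocks so large that the sampling error is below the eigengap. For Gaussian data we describe the method at every block size above $k$.

**Theorem 1.4.** *Let $T>k$, and let block $\ell$ consist of independent samples from $N(0,\Sigma_\ell)$, where $\Sigma_\ell\succ0$ is arbitrary.*

1. *With probability at least $1-\delta$, $\ s_{k+1}(\Pi_L)\le(d/\delta)^Ce^{-L/(T+d-2k)}s_k(\Pi_L)$, for an absolute constant $C$.*
2. *If all $\Sigma_\ell=\Sigma$, the subspaces computed by SPM form a reversible Markov chain. From every start it converges to the law whose density, with respect to the uniform measure on subspaces, is proportional to*
$$\pi(X)=\frac{\det(X^\top\Sigma X)^{(T-k)/2}}{\det(X^\top\Sigma^{-1}X)^{(T+d-k)/2}},$$
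*where $X$ is an orthonormal basis of the subspace.*

**Corollary 1.5.** *Let $k=1$ and $\Sigma=I+\theta uu^\top$, with $\|u\|=1$ and $\theta>0$ fixed. Suppose that $d\to\infty$ and $T/d\to\tau>0$. Under the limiting law, $\langle x,u\rangle^2$ converges in probability to*
$$\frac{\max\{0,\ \tau\theta(2+\theta)-1\}}{\tau\theta(2+\theta)+\theta}.$$

So the limiting output correlates with the spike exactly when $\tau>1/(\theta(2+\theta))$.

### 1.2 Application to privacy

Suppose that NPM runs on a changing data set and only its final subspace is released. Old data affect the result only through an old iterate, and Gaussian noise erases that influence.

**Theorem 1.6.** *In the setting of Corollary 1.3, the output distributions of NPM from any two starting points have total variation distance at most*
$$\frac{2ka}{\sigma}\Big(\frac{a^2}{a^2+\sigma^2}\Big)^{(L-1)/2}.$$

Hence the output is $(0,\delta)$-differentially private under arbitrary changes to all inputs before the last $O((1+a^2/\sigma^2)\log(2+ka/(\sigma\delta)))$ rounds. Neither the dimension nor an eigengap enters this bound.

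### 1.3 Related Work

**The noisy power method.** Balcan et al. [BDWY16] weakened the gap assumption of [HP14], and Aguié et al. [AEM26] treat an accelerated version. Gap-free rates for streaming PCA appear in [GKTY26]. These works bound the approximation error and do not show that the noise produces a gap. A single random perturbation separates the eigenvalues of a symmetric matrix [NTV17]. That does not suffice here: every real matrix near a planar rotation by $90^\circ$ has two eigenvalues of equal modulus.

**Products of random matrices.** For identically distributed matrices, the classical criteria for distinct Lyapunov exponents [Fur63, GR85, GM89] are qualitative. Non-stationary versions for the top exponent are due to Gol'dsheid [Gol22] and to Gorodetski and Kleptsyn [GK23]. The closest work is that of Bednarski, DeWitt and Quas [BDQ25], which improves on [AFGQ23]. For noise with a continuous, decaying density they prove the rate $c\sigma^2/a^2$, where $c$ depends on the density and hence on $d$. Theorem 2.6 recovers this result. In high dimension, the centered Gaussian case is well understood [New86, HaP21], and Nguyen [Ngu17] approximates exponents for more general centered entries. We know of no earlier bound on an individual gap created by discrete noise that is polynomial in $1/d$, or that allows arbitrary $A_\ell$.

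**Techniques.** The reduction to circles of subspaces comes from [LL23, BDQ25]. The use of a unitary representation to prove growth goes back to [Fur63]; see also [SVW98, Gol22]. Our measure of arithmetic structure is a variant of the least common denominators in [RV08, LTV21]. Theorem 1.6 is a nonconvex analogue of privacy amplification by iteration [FMTT18].

### 1.4 Open Questions

Theorem 1.1 loses a factor $\rho^2k^2\Lambda^2$ against the Gaussian rate, and it does not cover very weak noise. We expect that both limitations come from the proof.

**Conjecture 1.7.** *For $\Lambda\le cd$, part 1 of Theorem 1.1 holds with $\gamma=c/(\rho^2d)$ for all $\rho\ge1$ and $k\le d/2$.*

We also leave open the cases of symmetric discrete noise and of sample covariance matrices of non-Gaussian data.

## 2 Convergence under smooth noise

Throughout, $1\le k<d$ and $m=k+1$. A *frame* is a $d\times m$ matrix with orthonormal columns. For a $2\times2$ matrix $B$, put $\widehat B=\operatorname{diag}(I_{k-1},B)$. Let $S_t=\begin{pmatrix}1&t\\0&1\end{pmatrix}$. Thus $Z\widehat S_t$ is $Z$ with $t$ times column $k$ added to column $m$. The standard inequalities that we use are stated in Appendix A.

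**Definition 2.1 (Smoothness).** Let $0<\varepsilon\le1$. A random matrix $M$ is *$\varepsilon$-smooth* on an $m$-dimensional subspace $F$ if, for every frame $X$ with range $F$ and all $|t|\le\varepsilon$, the laws of $MX$ and $MX\widehat S_t$ have total variation distance at most $1/2$.

Exchanging the last two columns of $X$ gives the same bound for $S_t^\top$.

### 2.1 Contraction argument

For $Z\in\mathbb R^{d\times m}$, let $\operatorname{vol}_j(Z)$ be the volume spanned by its first $j$ columns, with $\operatorname{vol}_0=1$. If $Z$ has full rank, then $r_j=\operatorname{vol}_j/\operatorname{vol}_{j-1}$ is the $j$-th diagonal entry of its triangular QR factor. We track
$$\phi(Z)=\sqrt{r_{k+1}(Z)/r_k(Z)},$$
and set $\phi(Z)=0$ when $Z$ is rank deficient.

A *weight* is a measurable function $f:\mathbb R^{d\times m}\to[0,\infty]$ that vanishes on rank deficient matrices and satisfies
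$$f(ZR)=|R_{mm}/R_{kk}|^{1/2}f(Z)$$
for all invertible upper triangular $R$. The function $\phi$ is a weight.

For a weight $f$ and $u\in\mathbb R^2\setminus\{0\}$, define $f_Z(u)=f(Z\widehat B)$, where $B\in SL_2(\mathbb R)$ has first column $u$. Two choices of $B$ differ by a right factor $S_t$, so this is well defined. Moreover $f_Z(\lambda u)=f_Z(u)/|\lambda|$. On functions with this homogeneity we use the Hilbert norm
$$\|g\|^2=\frac1\pi\int_0^\pi g(\cos\theta,\sin\theta)^2\,d\theta=\frac1\pi\operatorname{area}\{u:|g(u)|\ge1\}.$$
The second expression shows that $g\mapsto g\circ B$ is an isometry for every $B\in SL_2(\mathbb R)$. Finally, put $\|f\|=\sup_Z\|f_Z\|$.

**Claim 2.2.** *Let $f$ be a weight.*

1. *$f_{Z\widehat B}=f_Z\circ B$ for $B\in SL_2(\mathbb R)$.*
2. *$f_{ZR}=f_Z$ if $R$ is invertible and upper triangular, and its lower right $2\times2$ block is a multiple of $I$.*
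3. *If $Z=XR$ is a QR-factorization with positive diagonal, then $\|f_Z\|=\|f_X\|$. In particular, $\|\phi\|=1$.*

*Proof.* Part 1 follows from the definition. For part 2, write $R\widehat B=\widehat B(\widehat B^{-1}R\widehat B)$. The last factor is upper triangular, and its last two diagonal entries are equal. For part 3, write $R=\widehat BR'$ with $B\in SL_2(\mathbb R)$ and $R'$ as in part 2. For a frame $X$, we have $\phi_X=1$ on the unit circle. ∎

A random matrix $M$ acts on weights by $\mathcal Tf(Z)=\mathbb Ef(MZ)$. Then $(\mathcal Tf)_Z=\mathbb Ef_{MZ}$, so $\|\mathcal Tf\|\le\|f\|$. Our main lemma says that smoothness makes this a strict contraction.

**Lemma 2.3.** *If $M$ is $\varepsilon$-smooth on the range of $Z$, then $\|(\mathcal Tf)_Z\|\le(1-10^{-4}\varepsilon^2)\|f\|$.*

*Proof.* We may assume that $Z=X$ is a frame, that $\|f\|=1$, and that $g=\mathbb Ef_{MX}$ is nonzero. Write $\|g\|=1-\beta$ and $h=g/\|g\|$. Then
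$$\mathbb E\|f_{MX}-h\|^2\le2-2\langle g,h\rangle=2\beta.$$
By Markov's inequality, $MX$ lies in $\mathcal E=\{Y:\|f_Y-h\|\le\sqrt{10\beta}\}$ with probability at least $4/5$.

Let $S$ be $S_t$ or $S_t^\top$, with $|t|\le\varepsilon$. By smoothness, $MX\widehat S\in\mathcal E$ with probability at least $3/10$. So some $Y\in\mathcal E$ has $Y\widehat S\in\mathcal E$. Since $f_{Y\widehat S}=f_Y\circ S$, we get $\|h\circ S-h\|\le2\sqrt{10\beta}$. Composing $\lceil2/\varepsilon\rceil\le3/\varepsilon$ such shears gives
$$\|h\circ B-h\|\le6\sqrt{10\beta}/\varepsilon\qquad\text{for }B\in\{S_{\pm2},S_{\pm2}^\top\}.\tag{1}$$

No unit vector is nearly invariant under all four matrices. To see this, let $\Omega=\{|u_2|>|u_1|\}$. After exchanging the coordinates if necessary, $\|h1_\Omega\|^2\ge1/2$. The cones $\Omega$, $S_2\Omega$ and $S_{-2}\Omega$ are disjoint, because $u_1/u_2$ ranges over $(-1,1)$, $(1,3)$ and $(-3,-1)$ on them. So $\|h1_{B\Omega}\|^2\le1/4$ for some $B\in\{S_2,S_{-2}\}$. For this $B$,
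$$\|h\circ B-h\|\ge\|h1_\Omega\|-\|(h\circ B)1_\Omega\|=\|h1_\Omega\|-\|h1_{B\Omega}\|>1/5.$$
Together with (1), this gives $\beta\ge\varepsilon^2/9000$. ∎

When we iterate the lemma, smoothness is needed only on the subspaces that the algorithm visits.

**Lemma 2.4.** *Let $M_1,\dots,M_L$ be independent. Let $\mathcal G_\ell$ be a measurable family of $m$-dimensional subspaces on which $M_\ell$ is $\varepsilon$-smooth. Fix $Z\in\mathbb R^{d\times m}$, and let $\mathcal A$ be the event that $\operatorname{range}(\Pi_{\ell-1}Z)\in\mathcal G_\ell$ for all $\ell\le L$, where $\Pi_0=I$. If $O$ is an independent uniform rotation of $\mathbb R^2$, then*
$$\mathbb E\big[\phi(\Pi_LZ\widehat O)1_{\mathcal A}\big]\le\exp(-10^{-4}\varepsilon^2L).$$

*Proof.* Define weights $f^{L}=\phi$ and $f^{\ell-1}(Y)=1\{\operatorname{range}Y\in\mathcal G_\ell\}\,\mathbb Ef^{\ell}(M_\ell Y)$. Lemma 2.3 gives $\|f^0\|\le(1-10^{-4}\varepsilon^2)^L$. The expectation in the statement is the mean of $f^0_Z$ over the unit circle, which is at most $\|f^0_Z\|$. ∎

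### 2.2 Random initialization

We now pass from $\phi$ to singular values. Given a matrix $P\in\mathbb R^{d\times d}$ and a frame $X$, let $V_j$ hold the top $j$ right singular vectors of $P$, and let $X_{[j]}$ hold the first $j$ columns of $X$. Put $\tau_j=s_{\min}(V_j^\top X_{[j]})$ and $\tau_0=1$.

**Lemma 2.5.** *If $PX$ has full rank, then*
$$s_j(P)\,\tau_j\le r_j(PX)\le2s_j(P)/\tau_{j-1}\qquad(j\le m).\tag{2}$$
*For fixed $P$ and a uniformly random frame $X$, with probability at least $1-\delta$,*
$$s_{k+1}(P)\le(d/\delta)^C\phi(PX)^2s_k(P).$$

*Proof.* We have $r_j(PX)\ge s_{\min}(PX_{[j]})\ge s_j(P)\tau_j$. For the upper bound, let
$$w=x_j-X_{[j-1]}(V_{j-1}^\top X_{[j-1]})^{-1}V_{j-1}^\top x_j.$$
This vector is orthogonal to $V_{j-1}$ and has norm at most $2/\tau_{j-1}$. So $r_j(PX)\le\|Pw\|\le2s_j(P)/\tau_{j-1}$.

For random $X$, the matrix $X_{[j]}$ is distributed as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. Hence $\tau_j\ge s_{\min}(V_j^\top\Gamma)/\|\Gamma\|_F$. By Fact A.3, the numerator is below $x$ with probability at most $j^{3/2}x$. Markov's inequality bounds the denominator. Thus $\tau_{k-1}\tau_{k+1}\ge2(\delta/d)^C$ with probability $1-\delta$. On this event, either $s_{k+1}(P)=0$, or $PX$ has full rank and (2) gives the claim. ∎

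**Theorem 2.6.** *Let $M_1,\dots,M_L$ be independent and $\varepsilon$-smooth on every $m$-dimensional subspace. There are absolute constants $c,C>0$ such that, with probability at least $1-\delta$,*
$$s_{k+1}(\Pi_L)\le(d/\delta)^Ce^{-c\varepsilon^2L}s_k(\Pi_L).$$

*Proof.* A uniformly random frame $X$ has the same law as $X\widehat O$. So Lemma 2.4 bounds $\mathbb E\phi(\Pi_LX)$. Apply Markov's inequality and Lemma 2.5, each with failure probability $\delta/2$. ∎

*Proof of Corollary 1.3.* The columns of $M_\ell X$ are independent Gaussians with covariance $\sigma^2I$. Given the first $k$ columns, the shear shifts the mean of the last one by $tM_\ell x_k$. The total variation distance is therefore at most
$$\frac{|t|\,\mathbb E\|M_\ell x_k\|}{2\sigma}\le\frac{|t|\sqrt{a^2+d\sigma^2}}{2\sigma}.$$
Apply Theorem 2.6 with $\varepsilon=\sigma/\sqrt{a^2+d\sigma^2}$. ∎

More generally, let $M=A+\sigma E$, where $E$ has any density and $\|A\|,\sigma\le a$. The shear replaces $E$ by an affine image of $E$, under a map within $O(|t|a/\sigma)$ of the identity. Affine maps act continuously on $L^1$, so $M$ is $(c_E\,\sigma/a)$-smooth for some $c_E>0$. With the Borel–Cantelli lemma, this recovers Theorem 1.1 of [BDQ25].

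## 3 Convergence under independent noise

In this section we prove Theorem 1.1. Scale so that $\sigma=1$. Call a random matrix *admissible* if it satisfies the assumptions on $M_\ell$. We enlarge $K$ so that $M_\ell+\eta G$ is also admissible, for $\eta\le1$ and an independent standard Gaussian matrix $G$. All constants depend only on $K$. The assumption on $k$ lets us take $d/\rho^2$ larger than any given constant.

For an entry $\xi$ of an admissible matrix, let $\zeta$ be the difference of two independent copies of $\xi$. Put
$$\psi_\xi(s)=1-|\mathbb Ee^{is\xi}|^2=\mathbb E(1-\cos s\zeta)\in[0,1].$$
There is a constant $b\ge2$ with the following properties.

- **(P1)** $\Pr\{1\le|\zeta|\le b\}\ge1/b$. This follows from the Paley–Zygmund inequality and the tail bound.
- **(P2)** $\psi_\xi(s)\ge s^2/2$ for $|s|\le1/b$. Also $\psi_\xi(s)\le bs^2$ and $|\psi_\xi'(s)|\le b$ for all $s$. These follow from Taylor's theorem.
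- **(P3)** $\psi_\xi(ns)\le n^2\psi_\xi(s)$ for integers $n$, because $|\sin nx|\le|n\sin x|$.
- **(P4)** An admissible matrix has norm at most $b\rho\sqrt d$ with probability at least $1-e^{-d}$ (Fact A.1).

### 3.1 The iterates lose their arithmetic structure

For a row $w$ of an admissible matrix, define $D_w(v)=\sum_j\psi_{w_j}(v_j)$. This function depends only on the law of $w$, and
$$|\mathbb Ee^{i\langle w,v\rangle}|\le e^{-D_w(v)/2}.\tag{3}$$
For random signs, $D_w(v)$ is comparable to the squared distance from $v$ to the lattice $\pi\mathbb Z^d$. Fix the parameters
$$r=\frac1{2b^2},\qquad\alpha=\frac{r^2}{32b},\qquad\kappa=\frac1{128b^3\rho^2}.$$

**Definition 3.1.** An $m$-dimensional subspace $F$ is *$R$-unstructured for $M$* if $D_w(v)\ge\kappa\min\{\|v\|^2,\alpha d\}$ for every row $w$ of $M$ and every $v\in F$ with $\|v\|\le R$.

By (P2), every $m$-dimensional subspace is $(1/b)$-unstructured. Each step of the algorithm doubles this radius, with no loss in $\kappa$ or $\alpha$.

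**Lemma 3.2.** *Let $M,M'$ be admissible and let $F$ be $R$-unstructured for $M$. Assume that $\rho^2m\log(d(1+R))\le cd$. With probability at least $1-e^{-cd/\rho^2}$, the matrix $M$ is injective on $F$ and $MF$ is $2R$-unstructured for $M'$.*

*Proof.* Fix a row $w$ of $M'$ and a vector $v\in F$. Let $M^{(j)}$ be the $j$-th row of $M$. Then
$$D_w(Mv)=\sum_j\psi_{w_j}(\langle M^{(j)},v\rangle)$$
is a sum of independent variables in $[0,1]$. Exchange the expectation over $M^{(j)}$ with the one in the definition of $\psi_{w_j}$. By (3) and (P1),
$$\mathbb E\psi_{w_j}(\langle M^{(j)},v\rangle)\ge\frac1b\min_{1\le|z|\le b}\Big(1-e^{-D_{M^{(j)}}(zv)/2}\Big).$$
We bound the right side on two shells of $F$.

- If $r\le\|v\|\le2r$, then (P2) gives $D_{M^{(j)}}(zv)\ge r^2/2$. The right side is at least $4\alpha$.
- If $r\le\|v\|\le R/b$, then the hypothesis on $F$ gives $D_{M^{(j)}}(zv)\ge\kappa r^2$. The right side is at least $4\alpha\kappa$.

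By the Chernoff bound, $D_w(Mv)$ is at least $2\alpha d$ in the first case and $2\alpha\kappa d$ in the second, except with probability $e^{-\alpha\kappa d/2}$. Take a union bound over the $d$ rows $w$ and over $d^{-3}$-nets of both shells. Each net has at most $(3d^3(1+R))^m$ points, so the assumption on $m$ makes the total failure probability $e^{-\Omega(d/\rho^2)}$.

On the event in (P4), the map $v\mapsto D_w(Mv)$ is $b^2\rho d$-Lipschitz. So, with the stated probability, for all rows $w$,
$$D_w(Mv)\ge\alpha d\ \text{ on the first shell},\qquad D_w(Mv)\ge\alpha\kappa d\ \text{ on the second.}\tag{4}$$

Now let $v\in F$ have $0<\|v\|\le r$. For $n=\lceil r/\|v\|\rceil$, the vector $nv$ lies in the first shell. By (P3) and (P4),
$$D_w(Mv)\ge\frac{\alpha d}{n^2}\ge\frac{d\|v\|^2}{128b}\ge\kappa\|Mv\|^2.\tag{5}$$
We also have $D_w(Mv)\le b\|Mv\|^2$. Hence $\|Mv\|\ge\sqrt d\,\|v\|/(12b)\ge2b\|v\|$, and by homogeneity this holds on all of $F$. So $M$ is injective on $F$, and $\|Mv\|\le2R$ implies $\|v\|\le R/b$. Every such $v$ is covered by (4) or (5). ∎

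### 3.2 Smoothing

On an unstructured subspace, a very small Gaussian perturbation makes the noise smooth. The smoothness parameter depends only logarithmically on the size of that perturbation.

**Lemma 3.3.** *Let $0<\eta\le1/d$ and $N=m\log(1/\eta)$, and assume that $\rho^2N\le cd$. If $F$ is $(d/\eta)$-unstructured for an admissible $M$, then $M+\eta G$ is $\varepsilon$-smooth on $F$ with*
$$\varepsilon=\frac{c}{\rho^2N\sqrt d}.$$

*Proof.* Fix a frame $X$ of $F$. The rows of $(M+\eta G)X$ are independent. Each has the form $z=X^\top w+\eta g$, with $w$ a row of $M$ and $g\sim N(0,I_m)$. Its density $p$ is a Schwartz function bounded by $\eta^{-m}$. Write $\partial=\partial/\partial z_m$ and $\mathcal B=[-2d,2d]^m$. The volume of $\mathcal B$ is $e^{O(N)}$. Since $\|\mathbb Ez\|\le d$, we have $\Pr\{z\notin\mathcal B\}\le2me^{-cd^2}$.

*Step 1: second derivatives.* Put $\lambda^2=C_0N/\kappa$ for a large constant $C_0$. By assumption, $\lambda^2\le\alpha d$. The Fourier transform of $p$ satisfies
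$$|\hat p(\theta)|\le e^{-C_0N/2}e^{-\eta^2\|\theta\|^2/4}\qquad\text{for }\|\theta\|\ge\lambda.\tag{6}$$
For $\|\theta\|\le d/\eta$ this follows from (3). For larger $\theta$, the Gaussian factor $e^{-\eta^2\|\theta\|^2/2}$ is enough.

Fix a Schwartz function $\chi$ on $\mathbb R$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Let $p_1$ be the convolution of $p$ with $\lambda\chi(\lambda\,\cdot)$ in the last coordinate. Then
$$\int z_k^2|\partial^2p_1|\le\|\chi''\|_1\lambda^2\,\mathbb Ez_k^2.$$
By (6) and Fourier inversion, $\|\partial^2(p-p_1)\|_\infty\le e^{-C_0N/2+O(N)}$. For large $C_0$ this gives $\int_{\mathcal B}z_k^2|\partial^2(p-p_1)|\le1$. Outside $\mathcal B$ we differentiate the Gaussian kernel and use Cauchy–Schwarz:
$$\int_{\mathcal B^c}z_k^2|\partial^2p|\le\eta^{-2}\,\mathbb E\big[z_k^2\,|g_m^2-1|\,1\{z\notin\mathcal B\}\big]\le1.$$
Since $\mathbb Ez_k^2\ge1$, the three estimates give
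$$\int z_k^2|\partial^2p|\le C\rho^2N\,\mathbb Ez_k^2.\tag{7}$$

*Step 2: Hellinger distance.* Let $\beta=d^{-2}/\operatorname{vol}(\mathcal B)$ and $q=\sqrt{p+\beta}-\sqrt\beta$. Then
$$\|\sqrt p-q\|_2^2\le\int\min\{p,\beta\}\le2d^{-2}.$$
Integrate by parts, and use (7) together with $\log(1+p/\beta)=O(N)$:
$$4\|z_k\partial q\|_2^2=\int z_k^2\frac{(\partial p)^2}{p+\beta}=-\int z_k^2\,\partial^2p\,\log(1+p/\beta)\le C\rho^2N^2\,\mathbb Ez_k^2.$$
Let $p^t$ be the density of the sheared row $z+tz_ke_m$. The shear preserves Lebesgue measure, so
$$\|\sqrt{p^t}-\sqrt p\|_2\le2\|\sqrt p-q\|_2+|t|\,\|z_k\partial q\|_2.$$
Square this and sum over the $d$ rows. The terms $\mathbb Ez_k^2$ add up to $\mathbb E\|(M+\eta G)x_k\|^2\le C\rho^2d$. The sum is therefore at most $16/d+Ct^2\rho^4N^2d$, which is below $1/4$ for $|t|\le\varepsilon$. Fact A.4 finishes the proof. ∎

### 3.3 Removing the smoothing

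We must show that the later matrices do not amplify the added perturbation. The first lemma gives a condition for this that does not involve the condition number of their product. The second shows that the condition usually holds.

**Lemma 3.4.** *Let $P\in\mathbb R^{d\times d}$, and let $V$ hold its top $j$ right singular vectors. Let $0<x\le1$, and suppose that $Y,Y'\in\mathbb R^{d\times j}$ satisfy*
$$s_{\min}(V^\top Y)\ge x,\qquad\|Y\|\le1/x,\qquad\|Y-Y'\|\le\nu\le x/2.$$
*Then $\operatorname{vol}_j(PY)$ and $\operatorname{vol}_j(PY')$ are within a factor $\exp(4j\nu/x^3)$ of each other.*

*Proof.* In singular bases, $P=\operatorname{diag}(P_1,P_2)$ with $P_1$ of size $j$. Split $Y$ into blocks $Y_1,Y_2$ accordingly. If $P_1$ is singular, both volumes vanish. Otherwise
$$\operatorname{vol}_j(PY)=\det P_1\cdot|\det Y_1|\cdot\prod_{i\le j}\sqrt{1+s_i(H)^2},\qquad H=P_2Y_2Y_1^{-1}P_1^{-1}.$$
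Replacing $Y$ by $Y'$ changes $\log|\det Y_1|$ by at most $2j\nu/x$. It changes $Y_2Y_1^{-1}$ by at most $4\nu/x^3$ in norm. The same bound holds for $H$, because $\|P_2\|\|P_1^{-1}\|\le1$. Finally, $s\mapsto\log\sqrt{1+s^2}$ is $\frac12$-Lipschitz. ∎

**Lemma 3.5.** *Let $F$ be $R$-unstructured for an admissible $M$. Let $V,Q\in\mathbb R^{d\times j}$ be fixed matrices with orthonormal columns, with $\operatorname{range}Q\subseteq F$. For $\tau\ge1/R$,*
$$\Pr\{s_{\min}(V^\top MQ)<\tau/d^2\}\le Cd\,(\rho\tau+e^{-cd/\rho^2}).$$

*Proof.* Choose a set $I$ of $j$ rows that maximizes $|\det V_I|$. By Cramer's rule, the entries of $VV_I^{-1}$ are at most $1$ in absolute value. So $\|V_I^{-1}\|\le d$. Condition on the rows of $M$ outside $I$. Then $V^\top MQ=V_I^\top H$, where $H$ is $M_IQ$ plus a fixed matrix. The rows of $H$ are independent.

By (3) and Esseen's inequality (Fact A.2), every row $w$ of $M$ and every unit vector $v\in F$ satisfy
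$$\sup_y\Pr\{|\langle w,v\rangle-y|\le\tau\}\le C(\rho\tau+e^{-\kappa\alpha d/2}).$$
Condition on all rows of $H$ but one, and take $v=Qu$ for a unit vector $u$ orthogonal to them. This bounds the probability that the remaining row is within distance $\tau$ of their span. A union bound and Fact A.3 give the claim. ∎

### 3.4 Proof of Theorem 1.1 and Corollary 1.2

Put
$$u=e^{-\Lambda},\qquad\eta=u^{20},\qquad R=d/\eta,\qquad x=u^5,\qquad t_0=\lceil\log_2(bR)\rceil=O(\Lambda).$$
The assumption on $k$ implies the size conditions in Lemmas 3.2 and 3.3. It also makes $dLe^{-\Omega(d/\rho^2)}$ negligible compared with $\delta$. Since $\gamma t_0=O(1)$, both parts of the theorem are trivial for $L\le t_0+1$. So assume that $L$ is larger.

*Proof of part 1.* Let $X$ be an independent uniformly random frame. Put $\tilde M_\ell=M_\ell$ for $\ell\le t_0$. For $\ell>t_0$, put $\tilde M_\ell=M_\ell+\eta G_\ell$, with independent standard Gaussian matrices $G_\ell$. Let $\tilde\Pi_\ell=\tilde M_\ell\cdots\tilde M_1$ and $F_\ell=\operatorname{range}(\tilde\Pi_\ell X)$.

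Adding independent noise can only increase $D_w$. So a subspace that is unstructured for $M_\ell$ is also unstructured for $\tilde M_\ell$. Apply Lemma 3.2 at each step, starting from the radius $1/b$ and doubling until it reaches $R$. Except with probability $Le^{-cd/\rho^2}$,
$$F_{\ell-1}\text{ is $m$-dimensional and $R$-unstructured for }M_\ell,\quad\text{for all }t_0<\ell\le L.\tag{8}$$
On such subspaces, Lemma 3.3 shows that $\tilde M_\ell$ is $\varepsilon$-smooth with $\varepsilon^2=\Omega(1/(\rho^4dk^2\Lambda^2))$. Apply Lemma 2.4 to the matrices after time $t_0$, conditionally on $Z=\Pi_{t_0}X$. The frame $X$ has the same law as $X\widehat O$, and (8) depends on $X$ only through its range. By Markov's inequality, with probability $1-\delta/3$, both (8) and
$$\phi(\tilde\Pi_LX)^2\le C\delta^{-2}e^{-\gamma L}\tag{9}$$
hold.

We now remove the $G_\ell$ one at a time. Let $Z_\ell=M_L\cdots M_{\ell+1}\tilde\Pi_\ell X$, so that $Z_{t_0}=\Pi_LX$ and $Z_L=\tilde\Pi_LX$. Fix $\ell>t_0$ and a positive $j\in\{k-1,k,k+1\}$. Let $P=M_L\cdots M_{\ell+1}$, with top $j$ right singular vectors $V$. Let $Q$ be an orthonormal basis for the first $j$ columns of $\tilde\Pi_{\ell-1}X$. Then $\operatorname{vol}_j(Z_{\ell-1})$ and $\operatorname{vol}_j(Z_\ell)$ are the same multiple of $\operatorname{vol}_j(PM_\ell Q)$ and $\operatorname{vol}_j(P\tilde M_\ell Q)$.

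The matrix $M_\ell$ is independent of $(V,Q,F_{\ell-1})$. Apply Lemma 3.5 with $\tau=u^3$, and take a union bound over $\ell$ and $j$. On the event (8), except with probability $\delta/3$, we have for all $\ell$ and $j$
$$s_{\min}(V^\top M_\ell Q)\ge x,\qquad\|M_\ell\|\le1/x,\qquad\|\eta G_\ell\|\le u^{19}.$$
By Lemma 3.4, each replacement changes $\operatorname{vol}_j$ by a factor of at most $\exp(4du^4)$. All replacements together change it by a factor of at most $e$. Since $\phi^2=\operatorname{vol}_{k+1}\operatorname{vol}_{k-1}/\operatorname{vol}_k^2$, we get
$$\phi(\Pi_LX)^2\le e^4\phi(\tilde\Pi_LX)^2.$$
Combine this with (9) and with Lemma 2.5 at failure probability $\delta/3$. ∎

*Proof of part 2.* Now let $P=M_L\cdots M_{t_0+2}$, with top $k$ left and right singular vectors $U$ and $V$. Extend $X_0$ to a frame $X$, and apply Lemma 3.2 to the original matrices. Except with negligible probability, $\Pi_LX$ has full rank and the range of $\Pi_{t_0}X$ is $R$-unstructured for $M_{t_0+1}$. In particular, $s_k(P)>0$.

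Apply Lemma 3.5 and (P4) to $M_{t_0+1}$, and apply part 1 to $P$. With probability $1-\delta/2$,
$$s_{\min}(V^\top X_{t_0+1})\ge x^2\qquad\text{and}\qquad s_{k+1}(P)\le(d/\delta)^Ce^{-\gamma L}s_k(P),\tag{10}$$
after adjusting the constants. Let $\Delta$ be the diagonal matrix of the top $k$ singular values of $P$. The matrix $PX_{t_0+1}(V^\top X_{t_0+1})^{-1}\Delta^{-1}$ has its columns in the range of $X_L$. It differs from $U$ by at most $x^{-2}s_{k+1}(P)/s_k(P)$ in norm. Hence
$$\|X_LX_L^\top-UU^\top\|=\|(I-X_LX_L^\top)U\|\le x^{-2}(d/\delta)^Ce^{-\gamma L}.$$
The second run satisfies the same bound with the same $U$. ∎

*Proof of Corollary 1.2.* Cut time into windows of length $n=\lceil d^{K+5}\rceil$. In each window, use the preceding proof with $L=n$ and $\delta=1/n$. Then $\Lambda=\Theta(\log d)$, and we may assume that $\gamma\ge d^{-3}$.

If $Z=X'R$ is a QR-factorization, then $\phi(PZ)=\phi(PX')\phi(Z)$. So one step changes $\log\phi(\Pi_\ell X)^2$ by at most $d^K$. Condition on everything before a window. By (10) and (2), with probability $1-\delta$ the change over the window is at most
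$$(t_0+1)d^K+O(\Lambda)-\gamma n.$$
It is always at most $nd^K$. Since $\gamma n\ge d^{K+2}$, its conditional mean is at most $-\gamma n/2$. The strong law for bounded martingale differences gives
$$\limsup_{L\to\infty}L^{-1}\log\phi(\Pi_LX)^2\le-\gamma/2$$
almost surely. Take $X$ uniformly random, and apply Lemma 2.5 with $\delta=L^{-2}$ and the Borel–Cantelli lemma. ∎

## 4 Streaming PCA with Gaussian data

A symmetric matrix $M$ does not satisfy Definition 2.1 in general, because a shear destroys the symmetry of $X^\top MX$. For Gaussian data we compute the contraction directly. Write $\mathcal W_p(n,\Sigma)$ for the Wishart law in dimension $p$ with $n$ degrees of freedom. We use its standard block and Bartlett decompositions [Mui82, Chapter 3].

*Proof of Theorem 1.4, part 1.* Put $n=T+d-2k$. We show that $\|\mathcal Tf\|\le e^{-1/(2n)}\|f\|$ for all weights $f$. The proofs of Lemma 2.4 and Theorem 2.6 then give the claim.

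We have $M_\ell=\Sigma_\ell^{1/2}W\Sigma_\ell^{1/2}$ with $W\sim\mathcal W_d(T,I)$. A fixed invertible matrix acts isometrically on weights. So it is enough to bound $\|\mathbb Ef_{WX}\|$, and by rotation invariance we may take $X=(e_1,\dots,e_m)$.

Use the first $k-1$ columns of $WX$ to clear the first $k-1$ entries of the last two columns. By Claim 2.2, this does not change $f_{WX}$. What remains are the first two columns of a Schur complement of $W$. That complement has law $\mathcal W_{d-k+1}(T-k+1,I)$ and is independent of the first $k-1$ columns.

Write these two columns as $\binom IH B$, with $B$ of size $2\times2$. Then $B\sim\mathcal W_2(T-k+1,I)$. Given $B$, the $d-k-1$ rows of $H$ are independent with law $N(0,B^{-1})$. By Bayes' rule, $B$ given $H$ has law $\mathcal W_2(n,J^2)$, where $J=(I+H^\top H)^{-1/2}$. So $B=JB_0J$ with $B_0\sim\mathcal W_2(n,I)$.

Condition on $H$ and on the first $k-1$ columns. Then $f_{WX}=\sqrt{\det B}\;g\circ B$ for a fixed $g$ with $\|g\|\le\|f\|$. The two factors $J$ act as isometries. The operator $g\mapsto\mathbb E\sqrt{\det B_0}\;g\circ B_0$ is positive and commutes with rotations. It is therefore a convolution on the circle, and its norm is its total mass. By the Bartlett decomposition, that mass is
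$$\mathbb E\frac{\sqrt{\det B_0}}{\|B_0e_1\|}=\mathbb E\chi_{n-1}\cdot\mathbb E\chi_{n+1}^{-1}=\frac{\Gamma(n/2)^2}{\Gamma(\frac{n-1}2)\Gamma(\frac{n+1}2)}\le e^{-1/(2n)}.$$
Here $\chi_j$ is a chi variable with $j$ degrees of freedom. The last step uses $(\log\Gamma)''(y)\ge1/y$ and the convexity of $1/y$. ∎

*Proof of Theorem 1.4, part 2.* Let $X,Y\in\mathbb R^{d\times k}$ be orthonormal bases of consecutive iterates. First take $\Sigma=I$. In the basis $(X,X_\perp)$, the range of $WX$ is the graph of $H=W_{21}W_{11}^{-1}$. Given $W_{11}\sim\mathcal W_k(T,I)$, the rows of $H$ are independent with law $N(0,W_{11}^{-1})$. Integrating out $W_{11}$ shows that $H$ has density proportional to $\det(I+H^\top H)^{-(T+d-k)/2}$.

For $T=k$ the range is uniformly distributed. So, with respect to the uniform measure, the transition density is proportional to
$$\det(I+H^\top H)^{-(T-k)/2}=|\det X^\top Y|^{T-k}.$$

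For general $\Sigma$, we apply $\Sigma^{1/2}$ before and after this step. The image of the uniform measure under $\Sigma^{1/2}$ has density proportional to $\det(Y^\top\Sigma^{-1}Y)^{-d/2}$ [Chi90]. Up to a factor independent of $X$ and $Y$, the transition density is therefore
$$p(X,Y)=\frac{|\det X^\top Y|^{T-k}}{\det(X^\top\Sigma X)^{(T-k)/2}\,\det(Y^\top\Sigma^{-1}Y)^{(T+d-k)/2}}.$$
The product $\pi(X)p(X,Y)$ is symmetric in $X$ and $Y$, which proves reversibility. The two-step density is continuous and positive on a compact space. Doeblin's theorem gives convergence from every start. ∎

*Proof of Corollary 1.5.* Under the uniform measure, $q=\langle x,u\rangle^2$ has density proportional to $q^{-1/2}(1-q)^{(d-3)/2}$. Under $\pi$, its density on $(0,1)$ is thus proportional to $\exp(\frac d2\Phi(q)+o(d))$, where
$$\Phi(q)=\log(1-q)+\tau\log(1+\theta q)-(1+\tau)\log(1+\theta-\theta q).$$
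Differentiating gives
$$\Phi'(q)=\frac{\tau\theta(2+\theta)(1-q)-(1+\theta q)}{(1-q)(1+\theta q)(1+\theta-\theta q)}.$$
So $\Phi$ has a unique maximum on $[0,1)$, at the stated value. Laplace's method finishes the proof. ∎

## 5 Forgetting in total variation

We prove Theorem 1.6 with a second invariant norm. For a $\pi$-periodic function $g=\sum_n\hat g(n)e^{2in\theta}$, let
$$[g]^2=\sum_n|n|\,|\hat g(n)|^2=\frac1{4\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{(g(\theta)-g(\theta'))^2}{\sin^2(\theta-\theta')}\,d\theta\,d\theta'.$$
This is the classical Douglas integral. It is invariant under the action of $GL_2(\mathbb R)$ on lines in the plane. Indeed, put $u_\theta=(\cos\theta,\sin\theta)$. A matrix $B$ multiplies $d\theta$ by $|\det B|/\|Bu_\theta\|^2$, and it multiplies $|\sin(\theta-\theta')|$ by $|\det B|/(\|Bu_\theta\|\|Bu_{\theta'}\|)$.

In this section $f$ is a bounded function of $k$-dimensional subspaces. For $Z\in\mathbb R^{d\times m}$ of full rank, put
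$$f_Z(\theta)=f\big(\operatorname{span}(z_1,\dots,z_{k-1},\,z_k\cos\theta+z_m\sin\theta)\big),\qquad[f]=\sup_Z\,[f_Z].$$
By invariance, the supremum can be taken over frames. Let $\mathcal P_\ell f(V)=\mathbb Ef(M_\ell V)$.

**Lemma 5.1.** *We have $[\mathcal P_\ell f]\le\dfrac{a^2}{a^2+\sigma^2}\,[f]$.*

*Proof.* Fix a frame $X$ and let $Y=M_\ell X$, so that $(\mathcal P_\ell f)_X=\mathbb Ef_Y$. Combine the last two columns of $Y$ into $y=y_k+iy_m\in\mathbb C^d$. Write its mean as $h=\|h\|e$ with $e$ a unit vector, and let $\omega=\arg(e^*y)$. Let $Y^\circ$ be $Y$ with $y$ replaced by $e^{-i\omega}y$. Then $f_Y(\theta)=f_{Y^\circ}(\theta-\omega)$.

Given $Y^\circ$, the angle $\omega$ has density proportional to $e^{\beta\cos\omega}$, where $\beta=\|h\||e^*y|/\sigma^2$. Averaging over $\omega$ multiplies the $n$-th Fourier coefficient by the Bessel ratio $I_{2|n|}(\beta)/I_0(\beta)$. This ratio is nonnegative and nonincreasing in $|n|$. Hence
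$$[\mathbb Ef_Y]\le(\mathbb E\cos2\omega)\,[f].$$

Put $s=\|h\|^2/(2\sigma^2)\le a^2/\sigma^2$. Then $e^*y/\sigma=\sqrt{2s}+g_1+ig_2$, with independent standard Gaussians $g_1,g_2$. Using $1/z=\int_0^\infty e^{-wz}dw$, we get
$$1-\mathbb E\cos2\omega=\mathbb E\frac{2g_2^2}{(\sqrt{2s}+g_1)^2+g_2^2}=\int_0^\infty\frac{2e^{-2sw/(1+2w)}}{(1+2w)^2}\,dw=\int_0^1e^{-sv}dv\ge\frac1{1+s}.\qquad∎$$

*Proof of Theorem 1.6.* Let $f$ take values in $[0,1]$, and put $\lambda=a/(2\sigma)$. For a frame $X$, the vector $M_\ell(x_k\cos\theta+x_m\sin\theta)$ is Gaussian with covariance $\sigma^2I$, and its mean is $a$-Lipschitz in $\theta$. So $(\mathcal P_\ell f)_X$ is $\lambda$-Lipschitz. Parseval's identity then gives $[\mathcal P_\ell f]\le\lambda/2$.

Let $g=(\mathcal P_1\cdots\mathcal P_Lf)_X$, with mean $\bar g$. This function is also $\lambda$-Lipschitz. By Lemma 5.1,
$$\|g-\bar g\|_\infty^2\le\int_0^\pi|g-\bar g|\,|g'|\le\pi\lambda[g]\le\frac{\pi\lambda^2}2\Big(\frac{a^2}{a^2+\sigma^2}\Big)^{L-1}.$$
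This proves the theorem, without the factor $k$, for two starting subspaces that share $k-1$ dimensions. Any two starting subspaces are joined by at most $k$ such steps, by exchanging one basis vector at a time. ∎

## References

[AEM26] P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.

[AFGQ23] J. Atnip, G. Froyland, C. González-Tokman, A. Quas. Universal gap growth for Lyapunov exponents of perturbed matrix products. Preprint, 2023.

[BDQ25] S. Bednarski, J. DeWitt, A. Quas. Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058.

[BDWY16] M.-F. Balcan, S. Du, Y. Wang, A. W. Yu. An improved gap-dependency analysis of the noisy power method. COLT 2016.

[Chi90] Y. Chikuse. The matrix angular central Gaussian distribution. J. Multivariate Anal., 1990.

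[FMTT18] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[Fur63] H. Furstenberg. Noncommuting random products. Trans. Amer. Math. Soc., 1963.

[GK23] A. Gorodetski, V. Kleptsyn. Non-stationary version of Furstenberg theorem on random matrix products. Preprint, 2023.

[GKTY26] A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508.

[GM89] I. Gol'dsheid, G. Margulis. Lyapunov indices of a product of random matrices. Russian Math. Surveys, 1989.

[Gol22] I. Gol'dsheid. Exponential growth of products of non-stationary Markov-dependent matrices. Int. Math. Res. Not., 2022.

[GR85] Y. Guivarc'h, A. Raugi. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. Z. Wahrsch. Verw. Gebiete, 1985.

[HaP21] B. Hanin, G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. Geom. Funct. Anal., 2021.

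[HP14] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NIPS 2014. arXiv:1311.2495.

[LL23] F. Ledrappier, P. Lessa. Exact dimension of Furstenberg measures. Geom. Funct. Anal., 2023.

[LTV21] G. Livshyts, K. Tikhomirov, R. Vershynin. The smallest singular value of inhomogeneous square random matrices. Ann. Probab., 2021.

[MCJ13] I. Mitliagkas, C. Caramanis, P. Jain. Memory limited, streaming PCA. NIPS 2013.

[Mui82] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[New86] C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. Comm. Math. Phys., 1986.

[Ngu17] H. Nguyen. Asymptotic Lyapunov exponents for large random matrices. Ann. Appl. Probab., 2017.

[NTV17] H. Nguyen, T. Tao, V. Vu. Random matrices: tail bounds for gaps between eigenvalues. Probab. Theory Related Fields, 2017.

[RV08] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math., 2008.

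[SVW98] C. Shubin, R. Vakilian, T. Wolff. Some harmonic analysis questions suggested by Anderson–Bernoulli models. Geom. Funct. Anal., 1998.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Standard Inequalities

**Fact A.1** ([Ver18, Theorem 4.4.5]). A $d\times d$ matrix with independent centered entries of subgaussian norm at most $K$ has operator norm at most $CK\sqrt d$ with probability at least $1-e^{-d}$.

**Fact A.2** (Esseen; see [RV08]). For a real random variable $S$ and $\tau>0$,
$$\sup_y\Pr\{|S-y|\le\tau\}\le C\tau\int_{-1/\tau}^{1/\tau}|\mathbb Ee^{isS}|\,ds.$$

**Fact A.3.** If every row of a $j\times j$ matrix $H$ has distance at least $\tau$ from the span of the other rows, then $s_{\min}(H)\ge\tau/\sqrt j$. This holds because the reciprocals of these distances are the column norms of $H^{-1}$.

**Fact A.4.** The total variation distance between product densities $\prod_ip_i$ and $\prod_iq_i$ is at most $\big(\sum_i\|\sqrt{p_i}-\sqrt{q_i}\|_2^2\big)^{1/2}$.
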